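\documentclass[11pt,a4paper]{article}

\title{\bf Gaussian correlation inequalities for some nonconvex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\textup{d}}
\def\dist{\textup{dist}}
\def\ra{\rightarrow}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\fin{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a weighted $\ell_p$ ball $B\subset\R^d$ with $p<1$,
which is not convex, satisfies $\gamma_d(A\cap B)\geq
\gamma_d(A)\gamma_d(B)$ for every symmetric convex set $A$. The
critical exponent is $p=-2$. For $p<-2$ and $d\geq2$, no such ball
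has this property. For $p>-2$, all sufficiently large balls have it,
in every dimension. A functional version holds for all $p\geq-2$ with
no restriction on size. Unweighted balls of every radius have the
property when $p$ is close enough to $1$, depending on $d$. The case
of arbitrary balls with $-2\leq p<1$ and $d\geq3$ remains open.
\end{abstract}

\section{Introduction}

Denote by $\gamma_d$ the standard Gaussian measure on $\R^d$. Royen
\cite{Royen} proved that
  \begin{equation}\label{correl}
  \gamma_d(A\cap B)\geq \gamma_d(A)\gamma_d(B)
  \end{equation}
for any two symmetric convex sets $A$ and $B$. The planar case goes
back to Pitt \cite{Pitt}, and the case where $B$ is an ellipsoid to
Harg\'e \cite{Harge}. Nakamura and Tsuji \cite{NT} extended
\eqref{correl} to convex sets with Gaussian barycenter at the origin.
Milman, Nakamura and Tsuji \cite{MNT} strengthened it, in particular
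for symmetric convex sets, to
  \begin{equation}\label{conj-RS}
  \gamma_d(A\cap B)\,\gamma_d(A+B)\geq \gamma_d(A)\gamma_d(B).
  \end{equation}
Much less is known without convexity. Borell \cite{Borell} treated a
special class of bodies which need not be convex. In the plane,
Figalli, Maggi and Pratelli \cite{FMP} proved \eqref{correl} for pairs
of width-decreasing sets (see Section 4). Lim and Luo \cite[Remark
3.3]{LimLuo} observed that $B$ may be a nonconvex set such as
$\{\sqrt{|x_1|}+\sqrt{|x_2|}\leq1\}$, provided that the convex set $A$
is stable under the projections on the coordinate hyperplanes.

In this paper we ask whether such a set $B$ is still admissible when
$A$ is an arbitrary symmetric convex set. We call $B$ a {\it
correlation set} if \eqref{correl} holds for all symmetric convex $A$.
It suffices to test closed sets $A$ with nonempty interior, and we
always assume this. We also assume $d\geq2$. For $p\in\R$ and
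$z\in(0,\infty)^d$, define
  $$M_{p,z}(x)=\bigg(\sum_{i=1}^d\frac{z_i^2}{|z|^2}
  \Big|\frac{x_i}{z_i}\Big|^p\bigg)^{1/p},\qquad
  B_p(z)=\{x\in\R^d:M_{p,z}(x)\leq1\}.$$
As usual, $M_{0,z}$ is the weighted geometric mean, and $M_{p,z}(x)=0$
if $p\leq0$ and some $x_i$ vanishes. For $0<p<2$, the sets $B_p(z)$
are exactly the balls $\{\sum_ic_i|x_i|^p\leq1\}$ with $c_i>0$. For
$p=0$ they are the hyperbolic crosses $\{\prod_i|x_i|^{c_i}\leq s\}$,
and for $p<0$ they are the sets $\{\sum_ic_i|x_i|^p\geq1\}$. In all
these cases $z$ is a boundary point nearest to the origin. The set
$B_p(z)$ is convex only if $p\geq1$. With $\psi_p(t)=(t^p-1)/p$ and
$\psi_0(t)=\log t$, we have
  \begin{equation}\label{additive}
  |z|^2\,\psi_p(M_{p,z}(x))=\sum_{i=1}^dz_i^2\,\psi_p(|x_i|/z_i).
  \end{equation}
Our first result is a functional inequality. We write
$\gamma_d(g)=\int g\,\d\gamma_d$.

\begin{theorem}\label{thm.1}
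Let $\varphi_1,\cdots,\varphi_d\in C^1(0,\infty)$ be such that each
function $t^3\varphi_i'(t)$ is nonnegative and nondecreasing, and let
$g(x)=\exp\sum_i\varphi_i(|x_i|)$. Then for any symmetric convex set
$A\subset\R^d$,
  \begin{equation}\label{functional}
  \gamma_d(g{\bf 1}_A)\leq\gamma_d(g)\,\gamma_d(A).
  \end{equation}
In particular, \eqref{functional} holds for
$g=\exp(\lambda\psi_p(M_{p,z}))$ whenever $p\geq-2$, $\lambda>0$ and
$z\in(0,\infty)^d$. If $p<-2$, then for every $\lambda>0$ and every
$z$ it fails for some $A$.
\end{theorem}

For $p\geq1$, the function $\exp(\lambda\psi_p(M_{p,z}))$ has convex
sublevel sets and \eqref{functional} follows from Royen's theorem. The
point is the range $-2\leq p<1$. The case $p=0$ says that conditioning
on $A$ decreases all mixed absolute moments of positive order, see
Corollary \ref{cor.moments}.

Theorem \ref{thm.1} compares Laplace transforms, so it does not by
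itself give an inequality for sets. Our main result shows that the
same exponent is critical for sets.

\begin{theorem}\label{thm.2}
\begin{itemize}
\item[\rm(i)] If $p<-2$, then $B_p(z)$ is not a correlation set for
any $z$.
\item[\rm(ii)] For every $p_0\in(-2,1)$ there is a constant $C$,
depending only on $p_0$, such that $B_p(z)$ is a correlation set
whenever $p\geq p_0$ and
  $$\min_{1\leq i\leq d}z_i\geq C\sqrt{\log d}.$$
\item[\rm(iii)] For every $d$ there is $p_d\in(0,1)$ such that
$\{x\in\R^d:\sum_i|x_i|^p\leq r^p\}$ is a correlation set for all
$p\geq p_d$ and all $r>0$.
\end{itemize}
\end{theorem}

With equal weights, part (ii) applies to
$\{(\frac1d\sum_i|x_i|^p)^{1/p}\leq r\}$ for $r\geq C\sqrt{\log d}$.
These sets have measure close to one, but part (i) shows that their
size is not the reason for the inequality. When $p<1$ and $d\geq3$, we
know of no earlier proof that such a ball is a correlation set.

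Theorem \ref{thm.1} is proved in Section 2 by rearrangement. Theorem
\ref{thm.2} is proved in Section 3, where we compare the Gaussian
measure on $\partial B_p(z)$ with a product measure along each ray. In
the last section we deduce from \cite{FMP} that for $d=2$ every
$B_p(z)$ with $p\geq-2$ is a correlation set. We expect the same in
all dimensions, but we have not proved it. In particular, for $d\geq3$
we reach the endpoint $p=-2$ only in the functional form
\eqref{functional}.

Throughout, $Z$ is a standard normal variable and $X$ is a random
vector with law $\gamma_d$.

\section{Proof of Theorem \ref{thm.1}}

Let $\rho^*$ denote the symmetric decreasing rearrangement of a
probability density $\rho$ on $\R$. If $\pi$ is a symmetric decreasing
probability density, we write $\rho\prec\pi$ when
$\int_{-t}^t\rho^*\leq\int_{-t}^t\pi$ for all $t>0$. The next lemma
combines the Brascamp--Lieb--Luttinger inequality \cite{BLL} with
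Kanter's comparison \cite{Kanter}. This combination is known from the
work of Paouris and Pivovarov \cite{PP}.

\begin{lemma}\label{lem.BLL}
If $\rho_i\prec\pi_i$ for $i=1,\cdots,d$, then for any symmetric
convex set $A$,
  $$\int_A\prod_{i=1}^d\rho_i(x_i)\,\d x\leq\int_A\prod_{i=1}^d\pi_i(x_i)\,\d x.$$
\end{lemma}

\noindent{\bf Proof.} By \cite{BLL}, an integral
$\int_{\R^d}\prod_jf_j(\<v_j,x\>)\,\d x$ with finitely many $f_j\geq0$
does not decrease when every $f_j$ is replaced by $f_j^*$. The set $A$
is a countable intersection of symmetric strips, whose indicators are
unchanged by rearrangement. Thus we may replace each $\rho_i$ by
$\rho_i^*$.

We now replace $\rho_i^*$ by $\pi_i$, one index at a time. The other
$d-1$ factors are symmetric decreasing, hence mixtures of indicators
of symmetric intervals. By the Brunn--Minkowski inequality, the
integral of their product over the section of $A$ at height $x_i$ is
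an even function of $x_i$ which is nonincreasing on $\R_+$. Since
$\rho_i\prec\pi_i$, the integral of this function against $\pi_i$ is
at least its integral against $\rho_i^*$. \fin

\medskip

The exponent $-2$ comes from the following one-dimensional fact.

\begin{lemma}\label{lem.1d}
Let $\varphi\in C^1(0,\infty)$ with $t^3\varphi'(t)$ nonnegative and
nondecreasing. Assume that $\rho(t)=c\,e^{\varphi(|t|)-t^2/2}$ is a
probability density. Then $\rho\prec(2\pi)^{-1/2}e^{-t^2/2}$.
\end{lemma}

\noindent{\bf Proof.} Put $W(t)=t^2/2-\varphi(t)$, and let $\ell(s)$
be the Lebesgue measure of $\{t>0:W(t)<s\}$. It is finite since $\rho$
is integrable. Let $s$ be a regular value of $W$ with $\ell(s)>0$, and
let $(\alpha,\beta)$ be a component of $\{W<s\}$.

Suppose first that $\alpha>0$. Then $W(\alpha)=W(\beta)$, that is,
$\int_\alpha^\beta\varphi'=(\beta^2-\alpha^2)/2$. Since $t^3\varphi'$
is nondecreasing and $\int_\alpha^\beta t^{-3}\,\d t
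=(\beta^2-\alpha^2)/(2\alpha^2\beta^2)$, we get
  $$\alpha^3\varphi'(\alpha)\leq\alpha^2\beta^2\leq\beta^3\varphi'(\beta).$$
Consequently
  $$0<W'(\beta)\leq\frac{\beta^2-\alpha^2}{\beta},\qquad
  0<-W'(\alpha)\leq\frac{\beta^2-\alpha^2}{\alpha},$$
and hence
  $$\frac1{W'(\beta)}+\frac1{|W'(\alpha)|}\geq\frac1{\beta-\alpha}\geq\frac1{\ell(s)}.$$
If $\alpha=0$, then $0<W'(\beta)\leq\beta$, so that
$1/W'(\beta)\geq1/\ell(s)$. In both cases, the growth of this single
component shows that the lower right derivative of $\ell$ at $s$ is at
least $1/\ell(s)$. Almost every $s$ is a regular value by Sard's
theorem, and $\ell$ is nondecreasing. Therefore
  \begin{equation}\label{growth}
  \ell(s')^2\geq\ell(s)^2+2(s'-s)\quad\mbox{if } s'>s \mbox{ and }\ell(s)>0.
  \end{equation}

For $t>0$ we have $\rho^*(t)=c\,e^{-\Omega(t)}$, where
$\Omega(t)=\inf\{s:\ell(s)>t\}$. By \eqref{growth},
$\Omega(t')\leq\Omega(t)+(t'^2-t^2)/2$ for $t'>t$. Thus the ratio of
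$\rho^*$ to the Gaussian density is nondecreasing on $(0,\infty)$.
Both are even probability densities, so the assertion follows. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm.1}.} We may assume
$\gamma_d(g)<\infty$. Then $g\,\d\gamma_d/\gamma_d(g)$ is a product of
densities of the kind considered in Lemma \ref{lem.1d}, and Lemma
\ref{lem.BLL} gives \eqref{functional}. Since $t^3\psi_p'(t)=t^{p+2}$,
the assertion for $p\geq-2$ follows from \eqref{additive}.

For the converse we use the classical identity $\E
e^{-a^2/(2Z^2)}=e^{-a}$, $a\geq0$. It implies that
$\sum_ia_i^2/X_i^2$ has the same law as $(\sum_ia_i)^2/Z^2$ when
$a_i\geq0$. Taking $a_i=z_i^2/|z|$, we see that $M_{-2,z}(X)$ has the
law of $|Z|/|z|$. Now let $A_\eps=\{x:\dist(x,\R z)\leq\eps\}$. As
$\eps\ra0$, the law of $X$ given $X\in A_\eps$ converges weakly to
that of $Zz/|z|$, and $M_{p,z}(Zz/|z|)=|Z|/|z|$ for every $p$. Hence
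  \begin{equation}\label{tube}
  \mbox{the law of }M_{p,z}(X)\mbox{ given }X\in A_\eps
  \mbox{ converges to the law of }M_{-2,z}(X).
  \end{equation}
If $p<-2$, then $M_{p,z}(X)<M_{-2,z}(X)$ almost surely, by the
inequality between power means. Moreover $e^{\lambda\psi_p}$ is
bounded, continuous and strictly increasing. So \eqref{functional}
fails for $A_\eps$ when $\eps$ is small. \fin

\begin{corollary}\label{cor.moments}
Let $f$ be a symmetric log-concave function with $\gamma_d(f)=1$, and
let $Y$ have law $f\,\d\gamma_d$. Then for all
$\alpha_1,\cdots,\alpha_d\geq0$,
  $$\E\prod_{i=1}^d|Y_i|^{\alpha_i}\leq\prod_{i=1}^d\E|Z|^{\alpha_i}.$$
\end{corollary}

\noindent{\bf Proof.} Take $\varphi_i(t)=\alpha_i\log t$ in Theorem
\ref{thm.1}, and integrate \eqref{functional} over the level sets of
$f$. \fin

\medskip

This applies to any centered Gaussian vector with covariance
$0<\Sigma\leq I$. It complements the lower bound
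$\prod_i\E|Y_i|^{\alpha_i}$ given by the Gaussian product inequality
of Ouimet and Greaves \cite{OG}.

\section{Proof of Theorem \ref{thm.2}}

Most of this section is devoted to part (ii). Write $M=M_{p,z}$ and
$B=B_p(z)$, and let $m=\gamma_d(\,\cdot\,|B^c)$. Then $B$ is a
correlation set if and only if
  \begin{equation}\label{goal}
  m(A)\leq\gamma_d(A)\quad\mbox{for all symmetric convex }A.
  \end{equation}
By Royen's theorem we may assume $p\leq1$. Fix $p_0\in(-2,1)$. We let
$(d,p,z)$ run through an arbitrary sequence such that
  \begin{equation}\label{sequence}
  p\in[p_0,1],\qquad p\ra p_\infty,\qquad
  \min_iz_i\big/\sqrt{\log d}\ra\infty.
  \end{equation}
By compactness of $[p_0,1]$, it is enough to show that \eqref{goal}
eventually holds along every such sequence. Limits and terms $o(1)$
refer to this sequence. Note that \eqref{sequence} implies
  \begin{equation}\label{summable}
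  d/|z|^2\ra0,\qquad\sum_{i=1}^de^{-cz_i^2}\ra0\quad\mbox{for every }c>0.
  \end{equation}

We first introduce a product measure concentrated near $\partial B$.
Let $W=\psi_2-\psi_p$ on $(0,\infty)$. Then
  $$W(1)=W'(1)=0,\qquad W''(u)=1+(1-p)u^{p-2}\geq1.$$
For $y>0$, let $\rho_y$ be the probability density on $\R$
proportional to $\exp(-y^2W(|t|/y))$. Given $\tau\in[1/2,2]$, put
$y_i=\tau z_i$. Let $Y=(Y_1,\cdots,Y_d)$ have independent coordinates
with densities $\rho_{y_i}$, and denote its law by $\rho$. We have
$\psi_p(\tau u)=\psi_p(\tau)+\tau^p\psi_p(u)$, so by \eqref{additive}
the density of $\rho$ is proportional to
  \begin{equation}\label{tilt}
  \exp\big(\tau^{2-p}|z|^2\psi_p(M(x))-|x|^2/2\big).
  \end{equation}

Set $U_i=|Y_i|/y_i$, $N_i=y_i(U_i-1)$ and $\zeta_i=y_i\psi_p(U_i)$.
The density of $N_i$ is proportional to $\exp(-y_i^2W(1+t/y_i))$ on
$t>-y_i$. This function is bounded by $e^{-t^2/2}$, and it converges
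locally uniformly to $e^{-(2-p_\infty)t^2/2}$. Hence, for an absolute
constant $C_0$,
  \begin{equation}\label{tail}
  \P(|N_i|\geq t)\leq C_0e^{-t^2/2},\quad t\geq0.
  \end{equation}
Moreover $|\psi_p(u)|\leq|u-1|+2W(u)$, so that
$|\zeta_i|\leq|N_i|+2y_i^2W(U_i)$ when $y_i\geq1$. Dominated
convergence now shows that, uniformly in $i$ and $\tau$,
  \begin{equation}\label{laplace}
  \zeta_i\ra Z/\sqrt{2-p_\infty}\quad\mbox{in law and with all moments.}
  \end{equation}

The strict inequality $p_0>-2$ is used in the next lemma.

\begin{lemma}\label{lem.slack}
There is $\sigma_0>1$, depending only on $p_0$, such that
$\rho(A)\leq(1+o(1))\,\gamma_d(A/\sigma_0)$ uniformly over symmetric
convex sets $A$ and $\tau\in[1/2,2]$.
\end{lemma}

\noindent{\bf Proof.} Since $W''(1)=2-p\leq2-p_0<4$, we can choose
$\delta\in(0,1/2)$ and $\sigma_0>1$ such that $W''\leq4/\sigma_0^2$ on
$[1-\delta,1+\delta]$ for all $p\in[p_0,1]$. For $s>0$, the set
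$\{W<s\}$ is an interval $(\alpha,\beta)$ containing $1$. Let
$\ell(s)$ be its length. If $\ell(s)\leq\delta$, then
  $$\ell'(s)=\frac1{W'(\beta)}+\frac1{|W'(\alpha)|}
  \geq\frac{\sigma_0^2}4\Big(\frac1{\beta-1}+\frac1{1-\alpha}\Big)
  \geq\frac{\sigma_0^2}{\ell(s)}.$$
So the inverse function $\Omega$ of $\ell$ satisfies $\Omega'(u)\leq
u/\sigma_0^2$ on $(0,\delta]$. The function $\rho_y^*(t)$ is
proportional to $\exp(-y^2\Omega(|t|/y))$. Hence
$\rho_y^*(t)e^{t^2/(2\sigma_0^2)}$ is nondecreasing on $[0,\delta y]$.
It follows that $\rho_y\prec\pi_y$, where $\pi_y$ is the density of
$\sigma_0Z$ conditioned on $\sigma_0|Z|\leq\delta y$. By Lemma
\ref{lem.BLL},
  $$\rho(A)\leq\gamma_d(A/\sigma_0)\Big/\prod_{i=1}^d\P(\sigma_0|Z|\leq\delta y_i).$$
The product tends to $1$ by \eqref{summable}. \fin

\medskip

Next we pass to the surface $\Gamma=\{M=1\}$. Since $M$ is
homogeneous, writing $x=u\theta$ with $u>0$ and $\theta\in\Gamma$ gives
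$\d x=u^{d-1}\d u\,\d\kappa(\theta)$ for a measure $\kappa$ on
$\Gamma$. For a Borel set $E\subset\Gamma$, let
  $$L_E(v)=\int_Ee^{-v|\theta|^2/2}\,\d\kappa(\theta),\qquad
  \mu_z(E)=\frac{L_E(1)}{L_\Gamma(1)}.$$
The function $L_E$ is nonincreasing and $\int_0^\infty
v^{d/2-1}L_E(v)\,\d v<\infty$, so it is finite on $(0,\infty)$. It is
log-convex by H\"older's inequality. The measure $\mu_z$ is the law of
$X$ given $M(X)=1$. Since $M_{p,uz}=M/u$, the measure $m$ is a mixture
of the measures $\mu_{uz}$ with $u>1$.

\begin{lemma}\label{lem.surface}
One can choose $\tau\ra1$ such that, for every fixed $\eps\in(0,1)$,
  $$\mu_z(E)\leq(1+o(1))\,\rho\big(\{u\theta:\theta\in E,\ |u-1|\leq\eps\}\big)$$
uniformly over Borel sets $E\subset\Gamma$.
\end{lemma}

\noindent{\bf Proof.} By \eqref{additive},
  $$\psi_p(M(Y))=\psi_p(\tau)+\frac{\tau^{p-1}}{|z|^2}\sum_{i=1}^dz_i\zeta_i.$$
By \eqref{laplace}, the expectation of the last term is $o(1)$,
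uniformly in $\tau$. It also depends continuously on $\tau$. So we can
choose $\tau\ra1$ with $\E\psi_p(M(Y))=0$, and then
  $$|z|\,\psi_p(M(Y))=\tau^{p-1}\sum_{i=1}^d\frac{z_i}{|z|}(\zeta_i-\E\zeta_i).$$
By \eqref{laplace}, the variables $\zeta_i-\E\zeta_i$ can be coupled,
independently, with copies of $Z/\sqrt{2-p_\infty}$ at
$L^2$-distance $o(1)$. Hence the sum converges in law to
$Z/\sqrt{2-p_\infty}$. Since $\psi_p(1)=0$ and $\psi_p'(1)=1$, it
follows that
  \begin{equation}\label{clt}
  S:=\tfrac12\sqrt{2-p}\,|z|\,\big(M(Y)^2-1\big)\ra Z\quad\mbox{in law.}
  \end{equation}

Let $q_E$ be the density of $S$ on the event $Y/M(Y)\in E$. By
\eqref{tilt},
  $$q_E(s)=c\,v^{d/2-1}\exp\big(\tau^{2-p}|z|^2\psi_p(\sqrt v)\big)L_E(v),
  \qquad v=1+\frac{2s}{\sqrt{2-p}\,|z|},$$
where $c$ does not depend on $E$. In particular
$\mu_z(E)=q_E(0)/q_\Gamma(0)$. The logarithm of the factor in front of
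$L_E(v)$ has second derivative in $s$ equal to
  $$-\frac{2(d-2)}{(2-p)|z|^2v^2}-\tau^{2-p}v^{p/2-2}.$$
By \eqref{summable}, this tends to $-1$ locally uniformly in $s$. Fix
$R>0$ and $b>1$. Since $L_E$ is log-convex, the functions
$q_E(s)e^{bs^2/2}$ are eventually convex on $[-R,R]$, for all $E$
simultaneously.

We use this convexity twice. For $E=\Gamma$, these nonnegative convex
functions are bounded in $L^1[-R,R]$, hence equi-Lipschitz near $0$.
Together with \eqref{clt}, this gives $q_\Gamma(0)\ra(2\pi)^{-1/2}$.
For general $E$, we have $q_E(s)+q_E(-s)\geq2q_E(0)e^{-bs^2/2}$.
Therefore
  $$\mu_z(E)\leq\frac{\sqrt{2\pi}+o(1)}{\int_{-R}^Re^{-bs^2/2}\,\d s}
  \int_{-R}^Rq_E(s)\,\d s.$$
Eventually $|S|\leq R$ implies $|M(Y)-1|\leq\eps$. Since $R$ can be
taken arbitrarily large and $b$ arbitrarily close to $1$, the lemma
follows. \fin

\medskip

These two lemmas lose a factor $1+o(1)$, so they will not suffice when
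$\gamma_d(A)$ is close to one. For such sets we use the following
estimate.

\begin{lemma}\label{lem.large}
Assume that $m(\{x:|x_i|\geq z_i/2\mbox{ for all }i\})\geq1/2$, and
put $\omega=\sum_i\P(|Z|>z_i/4)$. Then for any symmetric convex set $A$,
  $$\gamma_d(A^c)\leq128\,m(A^c)^2+4\omega\,m(A^c).$$
\end{lemma}

\noindent{\bf Proof.} Let $\eta_1,\cdots,\eta_d$ be independent
symmetric random signs, and set
  $$G(x)=\P\big((\eta_1x_1,\cdots,\eta_dx_d)\notin A\big).$$
The measures $\gamma_d$ and $m$ are invariant under changes of signs,
so $\gamma_d(G)=\gamma_d(A^c)$ and $m(G)=m(A^c)$. We apply two
inequalities of Kahane \cite[Chapter 2]{Kahane} for Rademacher sums to
the seminorm with unit ball $A$. They read
  \begin{equation}\label{kahane}
  G(x')\leq2G(x)\ \mbox{ if }|x_i'|\leq|x_i|\mbox{ for all }i,
  \qquad G(x/2)\leq4G(x)^2.
  \end{equation}
Let $F(x)=\sup\{G(x'):|x_i'|\leq|x_i|\mbox{ for all }i\}$. This
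function is lower semicontinuous and nondecreasing in each $|x_i|$,
and $G\leq F\leq2G$. With $E_i=\{x:|x_i|>z_i/4\}$, we have
  \begin{equation}\label{split}
  \gamma_d(G)\leq F(z/4)+\sum_{i=1}^d\gamma_d(F{\bf 1}_{E_i}).
  \end{equation}
The hypothesis and \eqref{kahane} give $G(z/2)\leq4m(G)$. Hence
  $$F(z/4)\leq2G(z/4)\leq8G(z/2)^2\leq128\,m(G)^2.$$

Under $\gamma_d(\,\cdot\,|E_i)$, the variables $|x_1|,\cdots,|x_d|$
are independent, and both $F$ and ${\bf 1}_{B^c}$ are nondecreasing
functions of them. By Harris' inequality \cite{Harris} these two
functions are nonnegatively correlated, which means that
  $$\frac{\gamma_d(F{\bf 1}_{E_i})}{\gamma_d(E_i)}
  \leq\frac{m(F{\bf 1}_{E_i})}{m(E_i)}.$$
The right hand side is at most $2m(F)\leq4m(G)$. Substituting these
bounds in \eqref{split} completes the proof. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm.2}.} (i) Let $p<-2$. By
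homogeneity, the set $\{M_{p,z}\leq1<M_{-2,z}\}$ has positive measure.
Thus by \eqref{tube},
  $$\lim_{\eps\ra0}\gamma_d(B_p(z)|A_\eps)=\gamma_d(B_{-2}(z))<\gamma_d(B_p(z)).$$

(ii) Fix $\eps\in(0,1/4]$ with $\sigma:=\sigma_0/(1+\eps)>1$. Applying
Lemma \ref{lem.surface} to $E=A\cap\Gamma$, and then Lemma
\ref{lem.slack}, we obtain
  $$\mu_z(A)\leq(1+o(1))\,\rho((1+\eps)A)\leq(1+o(1))\,\gamma_d(A/\sigma).$$
Next we apply Lemma \ref{lem.surface} to the set $E$ of all
$\theta\in\Gamma$ with $|\theta_i|<z_i/2$ for some $i$. By
\eqref{tail} and \eqref{summable}, eventually
  $$\mu_z(E)\leq2\sum_{i=1}^d\P(U_i\leq3/4)\leq2C_0\sum_{i=1}^de^{-y_i^2/32}=o(1).$$
Condition \eqref{sequence} is preserved when $z$ is replaced by $uz$,
for any sequence of numbers $u\geq1$. So both estimates hold for
$\mu_{uz}$, uniformly in $u\geq1$. Averaging over $u$, we find that
  \begin{equation}\label{almost}
  m(A)\leq(1+o(1))\,\gamma_d(A/\sigma)
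  \end{equation}
uniformly in $A$, and that the hypothesis of Lemma \ref{lem.large}
eventually holds.

Suppose first that $\gamma_d(A)\leq255/256$, and write
$\gamma_d(A)=\P(|Z|\leq a)$. The S-inequality of Lata{\l}a and
Oleszkiewicz \cite{LO} states that $\gamma_d(tA)\leq\P(|Z|\leq ta)$
for $0\leq t\leq1$. As $a$ is bounded, there is $c=c(\sigma)>0$ such
that $\gamma_d(A/\sigma)\leq(1-c)\gamma_d(A)$. Then \eqref{almost}
eventually gives \eqref{goal} for all such $A$.

Now suppose that $\gamma_d(A^c)<1/256$. By \eqref{summable}, eventually
$\omega\leq1/8$. If \eqref{goal} failed for $A$, then
$m(A^c)<\gamma_d(A^c)<1/256$, and Lemma \ref{lem.large} would give
  $$\gamma_d(A^c)\leq\tfrac12m(A^c)+\tfrac12m(A^c)=m(A^c),$$
a contradiction. This proves (ii).

(iii) By Royen's theorem we need only consider $1/2\leq p<1$. The ball
$B=\{\sum_i|x_i|^p\leq r^p\}$ equals $B_p(z)$ with $z_i=rd^{-1/p}\geq
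rd^{-2}$. By (ii), there is $r_d$ such that $B$ is a correlation set
for all these $p$ and all $r\geq r_d$.

Let $r<r_d$. Put $K=\{\sum_i|x_i|\leq r\}$ and $t=d^{1-1/p}$, so that
$tK\subset B\subset K$. If $B\subset A$, then \eqref{correl} is
trivial. Otherwise $A$ misses a point of Euclidean norm at most $r$,
so it lies in a symmetric strip of half-width $r$. Then $A+tK$ lies in
a symmetric strip of half-width $2r_d$. Using \eqref{conj-RS} and
$\gamma_d(tK)\geq t^d\gamma_d(K)$, we get
  $$\gamma_d(A\cap B)\geq\gamma_d(A\cap tK)
  \geq\frac{\gamma_d(A)\gamma_d(tK)}{\P(|Z|\leq2r_d)}
  \geq\frac{t^d}{\P(|Z|\leq2r_d)}\,\gamma_d(A)\gamma_d(B).$$
The last fraction exceeds $1$ when $p$ is close enough to $1$. \fin

\section{The planar case}

When $d=2$, the restriction on $z$ can be removed by a theorem of
Figalli, Maggi and Pratelli. For $E\subset\R^2$ and $r>0$, let
$4\theta_E(r)$ be the angular measure of the part of the circle
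$\{|x|=r\}$ which lies in $E$. An open symmetric set $E$ containing the
origin is called width-decreasing if
  \begin{equation}\label{width}
  r'\sin\theta_E(r')\leq r\sin\theta_E(r)\quad
  \mbox{whenever } r'>r\mbox{ and }\theta_E(r)<\pi/2.
  \end{equation}
It is shown in \cite{FMP} that open symmetric convex sets are
width-decreasing, and that \eqref{correl} holds for any two
width-decreasing sets. All that we add here is the verification of
\eqref{width} for our balls.

\begin{proposition}\label{prop.plane}
For any $z\in(0,\infty)^2$, the set $B_p(z)\subset\R^2$ is a
correlation set if and only if $p\geq-2$.
\end{proposition}

\noindent{\bf Proof.} By Theorem \ref{thm.2}(i) and Pitt's theorem, it
is enough to check \eqref{width} for $E=\{M_{p,z}<1\}$ with $-2\leq
p<1$. Write $M=M_{p,z}$, $e_a=(\cos a,\sin a)$ and
$\xi(x)=(x_1^{-2},x_2^{-2})$. We work in the open positive quadrant.
By \eqref{additive}, $\psi_p(M(x))$ is a strictly concave function of
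$(x_1^2,x_2^2)$. Since $p\geq-2$, it is also a convex function of
$\xi(x)$.

Let $\theta_E(r)<\pi/2$. By the concavity, $\{M>1\}$ meets the quarter
circle of radius $r$ in a single arc. Its endpoints are $re_a$ and
$re_b$ with $0\leq a<b\leq\pi/2$, and $\sin\theta_E(r)=\cos(b-a)$. Put
  $$c_1=r\cos a\cos b,\qquad c_2=r\sin a\sin b,\qquad
  D=\big\{x:c_1^2/x_1^2+c_2^2/x_2^2<1\big\}.$$
For $r'\geq r$, the set $D$ meets the quarter circle of radius $r'$ in
an arc with angles $a'<b'$. Solving a quadratic equation for the
squared sine gives $r'\cos a'\cos b'=c_1$ and $r'\sin a'\sin b'=c_2$.
Hence
  $$r'\cos(b'-a')=c_1+c_2=r\sin\theta_E(r).$$
So \eqref{width} follows once we show that $M(x)>1$ for all $x\in D$
with $|x|>r$.

If the polar angle of $x$ lies in $[a,b]$, this holds by homogeneity.
By symmetry we may assume that the angle is less than $a$. Then $a>0$
and $M(re_a)=1$. If $b=\pi/2$, then $x_2>r\sin a$, so both coordinates
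of $x$ exceed those of $re_a$, and $M(x)>1$. If $b<\pi/2$, then
$M(re_b)=1$ and
  $$\xi(re_a)=\lambda\,\xi(x)+\lambda'\xi(re_b)$$
for some $\lambda,\lambda'>0$. The linear form $c_1^2\xi_1+c_2^2\xi_2$
equals $1$ at $\xi(re_a)$ and $\xi(re_b)$, and it is less than $1$ at
$\xi(x)$. Therefore $\lambda+\lambda'>1$. If $M(x)\leq1$, then
convexity in $\xi$ would give $M(\sqrt{\lambda+\lambda'}\,re_a)\leq1$,
which contradicts $M(re_a)=1$. \fin

\begin{remark}
{\rm An identity of Pillai and Meng \cite{PM} supports the expectation
that $B_{-2}(z)$ is a correlation set in every dimension. Let $Y$ be a
centered Gaussian vector with covariance $\Sigma>0$, let $w_i\geq0$
have sum one, and put $V=(w_1/Y_1,\cdots,w_d/Y_d)$. They proved that
$\<\Sigma V,V\>$ has the law of $1/Z^2$. If $\Sigma\leq I$, then
$|V|^2\geq\<\Sigma V,V\>$. Taking $w_i=z_i^2/|z|^2$, we obtain
$\P(Y\in B_{-2}(z))\geq\gamma_d(B_{-2}(z))$ for all $z$. This is
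\eqref{correl} with ${\bf 1}_A$ replaced by a centered Gaussian
function. We do not know how to pass to a general symmetric convex set.}
\end{remark}

\end{document}
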